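\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mm}{\mathbf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Identification of Mixtures of Product Distributions Without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identification of a mixture of $k$ product distributions on variables $X_1,\ldots,X_n$ when nothing is assumed about the mixture. Gordon, Jahn, Mazaheri, Rabani and Schulman solved this problem under a separation assumption, and asked whether the assumption can be dropped if error is measured in transportation distance.

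We show that it can, for all but $2k-2$ of the variables. If two mixtures on any product space are within $\delta$ in total variation, then after $2k-2$ variables are deleted, their components can be coupled at average total variation distance $\poly(k)\,\delta^{1/(2k-1)}$, however large $n$ is. Both $2k-2$ and the exponent are optimal. We also give an algorithm that recovers the parameters of an arbitrary mixture on $n$ bits, outside fewer than $4k$ of them, to transportation distance $\eps$ in time $(k/\eps)^{O(k)}+n^2\log n\cdot\poly(k/\eps)$. Its error from $N$ samples is $N^{-1/(4k-2)}+(\log n/N)^{1/4}$ up to a factor $\poly(k)$, and we prove a matching lower bound.

The main tool is a closure property of Hadamard extensions that holds regardless of their condition number.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The problem and our results.}
A population consists of $k$ hidden classes, and within each class the observables $X_1,\ldots,X_n$ are independent. The \emph{identification} problem, called $k$-MixProd, is to recover the class frequencies and the distributions within the classes from unlabeled samples. Gordon, Jahn, Mazaheri, Rabani and Schulman~\cite{GJMRS} solved it with $(1/\zeta)^{O(k)}$ samples and time, up to factors polynomial in the inverse accuracy and the inverse of the least frequency. They assume that $2k-1$ observables are \emph{$\zeta$-separated}, meaning that the $k$ class means of each are pairwise at least $\zeta$ apart.

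This is an assumption about the very parameters one is trying to find. When the observables are identically distributed within each class (the $k$-MixIID problem), it can be removed by measuring error in transportation distance, which forgives confusing two similar classes or missing a rare one~\cite{LRSS,WY,FL}. The closing section of~\cite{GJMRS} asks whether the same can be done for $k$-MixProd, for the parameters of each observable.

Taken literally, this is impossible. The uniform distribution on $\{0,1\}^n$ is generated by a single class, and also by two classes that are told apart by $X_1$ alone. There are even models with equal distributions that disagree on each of $2k-2$ observables~\cite{RSS}. We prove that nothing worse ever happens: the ambiguity is always confined to $2k-2$ observables, and the rest of the model is stably determined and can be computed.

\begin{enumerate}
\item \emph{Stability} (Theorem~\ref{thm:tv}). Let two mixtures of $k$ product distributions be at total variation distance $\delta$. Outside some $2k-2$ observables, their components can be coupled at average total variation distance $O(k^{10}\delta^{1/(2k-1)})$. The observables may take values in arbitrary measurable spaces. The distance between components is taken over all remaining observables jointly, yet the bound does not depend on $n$.
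\item \emph{Algorithms} (Theorem~\ref{thm:alg}). For binary or bounded observables, we recover the frequencies and class means to transportation distance $\eps$, jointly on all but $4k-3$ observables, using
\[
(k^{O(1)}/\eps)^{4k-2}+k^{O(1)}\eps^{-4}\log n
\]
samples and time $(k/\eps)^{O(k)}+(k/\eps)^{O(1)}n^2\log n$. In time $(nk/\eps)^{O(k)}$ we recover the observables one at a time, as asked in~\cite{GJMRS}, with only $2k-2$ exceptions.
\item \emph{Lower bounds} (Theorem~\ref{thm:lower}). No estimator can guarantee $2k-3$ exceptions. Both terms of the sample bound are necessary, up to a factor $k^{O(1)}$ in $\eps$, even if $k^{O(1)}$ exceptions are allowed.
\end{enumerate}

\subsection{Related work and motivation.}
Identifiability is known for generic models~\cite{AMR} and for separated ones~\cite{TMM}. The quantitative results known to us require separation~\cite{GMRS21,GJMRS}, robust Kruskal rank~\cite{BCV}, or incoherence~\cite{LY}. Under such hypotheses every observable is recovered, and in~\cite{GJMRS} the error is linear in the noise. Neither is possible in our setting.

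Two exact results are closest to ours. Lovitz and Petrov~\cite{LP} proved a splitting theorem for product tensors, from which the noiseless case $\delta=0$ of Theorem~\ref{thm:tv} can be deduced. Gordon and Schulman~\cite{GS} showed that if a Hadamard extension has rank $k$, then the extension of some $k-1$ rows already does. Both proofs count dimensions and give no bound in the presence of noise. Our Theorem~\ref{thm:closure} can be viewed as a quantitative counterpart of the two.

\emph{Learning} asks only for a distribution close to the observed one, and is possible without assumptions~\cite{FOS,CM}. It includes the learning of sparse parities, so statistical query algorithms need time $n^{\Omega(\log k)}$ even for constant error (see~\cite{CM}). Our algorithm uses only statistical queries, and its running time is nearly quadratic in $n$ for every $k$. There is no conflict, because a hidden parity fits inside the exceptional set.

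Parameters matter when the classes have a meaning, as when they are the values of an unobserved confounder~\cite{GMRS23}. Theorem~\ref{thm:tv} says that any $k$-class model that fits the distribution well enough, by whatever method it was found, describes the true classes on all but $2k-2$ observables.

\subsection{Our methods.}
Each observable is seen once per sample, so the data reveal only the \emph{multilinear} moments of the class means. If all mixed moments were available, known results on the sparse moment problem would apply. We show that outside a small set of observables, every monomial in the class means equals a multilinear polynomial with coefficients $k^{O(k)}$.

The analysis in~\cite{GJMRS} compares the rows of a Hadamard extension with the Euclidean ball. Without separation that comparison fails. We compare them instead with the convex hull of the monomials that we need to express, which degenerates at the same rate. We grow a subspace on which the two bodies are comparable. Each new dimension costs at most one observable and a factor $O(k)$.

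To pass from single observables to total variation between whole components, we group the observables into blocks by the fair division procedure of Lipton, Markakis, Mossel and Saberi~\cite{LMMS}. The algorithm finds the multilinear polynomials by linear programming, inside a core of $O(k^2)$ observables chosen from second moments.

\subsection{Comparison with the parametric case.}
For mixtures of $k$ unit-variance Gaussians with bounded means, the minimax transportation error is $N^{-1/(4k-2)}$ on the line~\cite{HK,WY} and $N^{-1/(4k-2)}+(n/N)^{1/4}$ in Euclidean $\R^n$~\cite{DWYZ}. There the form of the noise is known, so one observation gives an unbiased estimate of every power of the mean. A bit gives an unbiased estimate of the first power only. Our results show that this deficiency costs $\Theta(k)$ observables and leaves the exponents of the rate unchanged.

\subsection{Organization.}
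Section~\ref{sec:prelim} states the stability results and collects facts about sparse measures. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:closure} proves the closure bound and deduces stability, and Section~\ref{sec:analysis} analyzes the algorithm. The lower bounds are in Section~\ref{sec:lower}, and open questions in Section~\ref{sec:disc}.

\section{Results and preliminaries}\label{sec:prelim}

Throughout, $k,n\ge2$ and $r=2k$. Implied constants are absolute.

\subsection{The $k$-MixProd problem without separation}
For a measure $P$ on a product of $n$ spaces and $I,B\subseteq[n]$, let $P^I$ be its marginal on $I$, and let $P^{-B}=P^{[n]\setminus B}$.

\begin{theorem}\label{thm:tv}
Let $P=\sum_{j=1}^k\pi_jP_j$ and $Q=\sum_{j=1}^k\pi'_jQ_j$ be mixtures of product probability measures on a product of $n$ measurable spaces. There are a set $B\subseteq[n]$ with $|B|\le2k-2$ and a coupling $\omega$ of $\pi$ and $\pi'$ such that
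\begin{equation}\label{eq:tv}
\sum_{j,l}\omega_{jl}\,\tv\bigl(P_j^{-B},Q_l^{-B}\bigr)\le O(k^{10})\,\tv(P,Q)^{1/(2k-1)}.
\end{equation}
\end{theorem}

For the other results, the observables take values in $[0,1]$. Let $U\in[k]$ be the hidden class. A \emph{model} is a pair $(\pi,\mm)$ with $\pi_j=\Pr(U=j)$ and $\mm_{ij}=\E(X_i\mid U=j)$. We write $\mm_i$ for a row of $\mm$ and $\mm_{*j}$ for a column. We identify the model with the probability measure $\mu$ on $[0,1]^n$ that puts mass $\pi_j$ at $\mm_{*j}$. A probability measure with at most $k$ atoms is called \emph{$k$-spike}. The \emph{transportation distance} $W(\mu,\nu)$ is the least value of $\E\|z-z'\|_\infty$ over couplings of $z\sim\mu$ and $z'\sim\nu$.

A word $w=(i_1,\ldots,i_t)$ over $[n]$ defines the \emph{mixed moment} $M_w(\mu)=\int z_{i_1}\cdots z_{i_t}\,d\mu$ of order $t$. If the letters are distinct, the moment is \emph{multilinear} and equals $\E[X_{i_1}\cdots X_{i_t}]$.

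\begin{theorem}\label{thm:mom}
Suppose that the multilinear moments of order at most $2k-1$ of two models $\mu,\nu$ differ by at most $\delta$. Then $W(\mu^{-B},\nu^{-B})\le O(k^7)\,\delta^{1/(2k-1)}$ for some $B$ with $|B|\le2k-2$.
\end{theorem}

\begin{corollary}\label{cor:samples}
Let the observables be binary and $\eps\in(0,1)$. Each of the following can be achieved with probability $0.9$, for some $B$ with $|B|\le2k-2$, if running time is ignored.
\begin{enumerate}
\item[(a)] From $(k^{O(1)}/\eps)^{4k-2}\log n$ samples, a model $\nu$ with $W(\mu^{-B},\nu^{-B})\le\eps$.
\item[(b)] From $(k^{O(1)}/\eps)^{4k-2}\,n\log(n/\eps)$ samples, a mixture $Q$ for which the left side of~\eqref{eq:tv} is at most $\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\delta=(\eps/k^{O(1)})^{2k-1}$. For (a), $O(k\delta^{-2}\log n)$ samples give all multilinear moments of order at most $2k-1$ to within $\delta$. Output any model consistent with these estimates and apply Theorem~\ref{thm:mom}. For (b), rounding the parameters gives a $\delta$-net of mixtures in total variation, of size $(nk/\delta)^{O(nk)}$. The minimum distance estimate~\cite[Chapter~7]{DL} finds a member within $O(\delta)$ of $P$ from $O(nk\delta^{-2}\log(nk/\delta))$ samples. Apply Theorem~\ref{thm:tv}.
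\end{proof}

\subsection{Spanners and projections}
Every finite family of vectors in $\R^p$ has a \emph{spanner}: a subfamily of at most $p$ vectors, of which every member of the family is a linear combination with coefficients in $[-1,1]$. (Take a basis of maximum volume and use Cramer's rule~\cite{AK}.)

For a finite set $J$, let $\Theta_J$ consist of the vectors $\theta\in\R^J$ with at most $r$ nonzero entries and all entries in $\{0,1,\ldots,r^2-1\}/r^3$. Put
\[
\lambda=\frac1{2r^4},\qquad \Theta_J^+=\Theta_J\cup\{\theta+\lambda e_i:\theta\in\Theta_J,\ i\in J\}.
\]
Every $\theta\in\Theta_J^+$ is nonnegative with $\|\theta\|_1\le1$. For $\mu$ on $[0,1]^J$, let $\mu_\theta$ be the law of $\theta\cdot z$, a measure on $[0,1]$. The next lemma is an $\ell_\infty$ variant of~\cite[Lemma~3.1]{DWYZ}.

\begin{lemma}\label{lem:slice}
For any $s\le r$ points $z_1,\ldots,z_s\in[0,1]^J$ there is $\theta\in\Theta_J$ with
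\begin{equation}\label{eq:slice}
|\theta\cdot(z_a-z_b)|\ge\lambda\|z_a-z_b\|_\infty\qquad\text{for all }a,b.
\end{equation}
Hence $W(\mu,\nu)\le\lambda^{-1}\max_{\theta\in\Theta_J}W(\mu_\theta,\nu_\theta)$ for $k$-spike measures $\mu,\nu$ on $[0,1]^J$.
\end{lemma}

\begin{proof}
Let $J_0$ index a spanner of the vectors $(z_{1,i},\ldots,z_{s,i})$, $i\in J$. Then $\Delta_{ab}=\max_{i\in J_0}|z_{a,i}-z_{b,i}|$ is at least $\|z_a-z_b\|_\infty/r$. Draw the entries of $\theta$ in $J_0$ independently and uniformly from their $r^2$ allowed values, and set the others to zero. As the entry attaining $\Delta_{ab}$ varies, $\theta\cdot(z_a-z_b)$ moves in steps of $\Delta_{ab}/r^3$. So $|\theta\cdot(z_a-z_b)|<\Delta_{ab}/(2r^3)$ with probability at most $r^{-2}$. There are fewer than $r^2$ pairs, which gives~\eqref{eq:slice}. For the last claim, apply this to the spikes of $\mu$ and $\nu$ together, and lift an optimal coupling of $\mu_\theta$ and $\nu_\theta$.
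\end{proof}

\subsection{Mixed moments and transportation distance}
The following lemma is essentially due to Wu and Yang~\cite{WY}. We include a proof in the form we need.

\begin{lemma}\label{lem:line}
Let $\alpha$ be a $k$-spike measure on $[0,1]$.
\begin{enumerate}
\item[(a)] If $\alpha'$ is another, and their moments of order at most $r-1$ differ by at most $\delta$, then $W(\alpha,\alpha')\le5\sqrt r\,\delta^{1/(r-1)}$.
\item[(b)] Given these moments of $\alpha$ to within $\delta\in(0,1)$, one can compute in time $\poly(k/\delta)$ a $k$-spike measure $\hat\alpha$ on $[0,1]$ with $W(\alpha,\hat\alpha)\le8\sqrt r\,\delta^{1/(r-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $0<\delta\le1$. Put $h=\delta^{1/(r-1)}$. Let $f$ be $1$-Lipschitz on $\R$, and let $f_h$ be its convolution with $r$ copies of the uniform distribution on $[-h,h]$. Then $|f-f_h|\le h\sqrt{r/3}$, and $|f_h^{(j)}|\le h^{1-j}$ for $1\le j\le r-1$. Interpolate $f_h$ at the at most $r$ distinct spikes $x_0,x_1,\ldots$ in Newton's form $\sum_jc_j\prod_{l<j}(x-x_l)$. For $j\ge1$ we have $|c_j|\le h^{1-j}/j!$, and the coefficients of the $j$th product have absolute sum at most $2^j$. Therefore
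\[
\Bigl|\int f\,d(\alpha-\alpha')\Bigr|\le2h\sqrt{r/3}+(e^2-1)h^{2-r}\delta\le5\sqrt r\,h.
\]
The claim follows by Kantorovich duality.

(b) Rounding $\alpha$ to a grid of mesh at most $\delta/r$ changes these moments by at most $\delta$. So linear programming finds a probability measure on the grid whose moments are within $2\delta$ of the data, hence within $3\delta$ of those of $\alpha$. Gauss quadrature~\cite{GW} replaces it by a $k$-spike measure on $[0,1]$ with the same moments up to order $2k-1$. Apply (a). Since $5\cdot3^{1/3}<8$, there is room for numerical error in the quadrature.
\end{proof}

\begin{lemma}\label{lem:multi}
If all mixed moments of order at most $r-1$ of two $k$-spike measures $\mu,\nu$ on $[0,1]^J$ differ by at most $\delta$, then $W(\mu,\nu)\le10r^{4.5}\delta^{1/(r-1)}$.
\end{lemma}

\begin{proof}
The $t$th moment of $\mu_\theta$ is
\begin{equation}\label{eq:projmom}
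\sum_{w=(i_1,\ldots,i_t)}\theta_{i_1}\cdots\theta_{i_t}M_w(\mu),
\end{equation}
and the coefficients here sum to at most $1$. Combine Lemmas~\ref{lem:slice} and~\ref{lem:line}(a).
\end{proof}

\section{The algorithm}\label{sec:alg}

\subsection{Reducing $k$-MixProd to the sparse moment problem}
We wish to estimate a moment such as $\int z_i^3\,d\mu$, although $X_i$ can be used only once. We set aside a few observables $S$. After each multiplication by $z_i$, we replace the product by a multilinear polynomial in the variables of $S$ that the data cannot distinguish from it. This frees $z_i$ to be used again.

To make this precise, put $\rho=1/(2k)$ and $K=(4k+1)^{k-1}$. For a polynomial $f$ in variables $x_i$, let $\|f\|_1$ be the absolute sum of its coefficients, and let
\[
L(f)=\sum_j\pi_jf(\rho\,\mm_{*j}).
\]
Write $x_E=\prod_{i\in E}x_i$. Suppose that on a set $R\subseteq[n]$ we know the multilinear moments of order at most $2k-1$ to within $\delta$. For multilinear $f$ of degree at most $2k-1$ in the variables of $R$, substituting the estimates gives a number $\tilde L(f)$ with
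\begin{equation}\label{eq:Lerr}
|\tilde L(f)-L(f)|\le\delta\|f\|_1.
\end{equation}

\begin{definition}\label{def:chain}
Let $S\subseteq R$ with $|S|\le k-1$, and let $w=(i_1,\ldots,i_t)$ be a word over $R\setminus S$ with $t\le2k-1$. A \emph{chain} for $w$ is a sequence $u_0=1,u_1,\ldots,u_t$ of multilinear polynomials in the variables of $S$ such that, for $1\le s\le t$, we have $\|u_s\|_1\le K$ and
\begin{equation}\label{eq:chain}
\bigl|\tilde L\bigl((u_s-x_{i_s}u_{s-1})\,x_E\bigr)\bigr|\le2K\delta
\quad\text{for all }E\subseteq R\setminus(S\cup\{i_s\}),\ |E|\le k-1.
\end{equation}
The chain gives the estimate $\tilde M_w=\rho^{-t}\tilde L(u_t)$. The set $S$ is \emph{admissible} if every such word has a chain.
\end{definition}

The polynomials in~\eqref{eq:chain} are multilinear of degree at most $2k-1$. So finding a chain is a linear program in observable quantities.

Let $c>0$ be a small absolute constant, and set
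\[
\gamma=\Bigl(\frac{\eps}{16k^3}\Bigr)^2,\quad
\delta=\Bigl(\frac{c\eps}{k^{14}}\Bigr)^{2k-1},\quad
\delta'=(12k^2)^{2k-1}\delta,\quad
\xi=8\sqrt r\,(\delta')^{1/(2k-1)},\quad
\beta=\frac{32k^2\xi}{\lambda}.
\]
Let $\clip$ denote rounding to the nearest point of $[0,1]$.

\begin{algo}\label{alg}
\emph{Input:} $k$, $\eps$, and samples of $(X_1,\ldots,X_n)$.
\begin{enumerate}
\item\label{l:pairs} Compute estimates $\tilde G_{ij}\in[0,1]$ of $\E[X_iX_j]$, $i\ne j$, to within $\gamma$.
\item\label{l:core} Set $R=\emptyset$. For $\ell=1,\ldots,8k$, apply Lemma~\ref{lem:cross} with $I=[n]\setminus R$ to obtain sets $A_\ell,D_\ell$ and coefficients $c^\ell_{ia}$, and add $A_\ell\cup D_\ell$ to $R$.
\item\label{l:mom} From fresh samples, estimate the multilinear moments on $R$ of order at most $2k-1$ to within $\delta$.
\item\label{l:chain} Find an admissible $S\subseteq R$ by exhaustive search, and compute the estimates $\tilde M_w$.
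\item\label{l:line} For each $\theta\in\Theta^+_{R\setminus S}$, substitute the $\tilde M_w$ in~\eqref{eq:projmom} and apply Lemma~\ref{lem:line}(b) with accuracy $\delta'$. Let $\hat\alpha_\theta$ be the result (any $k$-spike measure if the procedure fails), and $\hat q_\theta$ its quantile function.
\item\label{l:cand} For each $T'\subseteq R\setminus S$ with $|T'|\le k-1$, put $J=R\setminus(S\cup T')$. For each $\theta\in\Theta_J$, define a step function $\hat z:(0,1)\to[0,1]^J$ by
\[
\hat z_i(t)=\clip\bigl((\hat q_{\theta+\lambda e_i}(t)-\hat q_\theta(t))/\lambda\bigr).
\]
Choose at most $k$ values of $\hat z$ as centers, minimizing the mean $\ell_\infty$ distance from $\hat z(t)$ to the nearest center, for uniform $t$. Let $\nu$ be the law of that center. Call $(J,\nu)$ a candidate.
\item\label{l:select} Select a candidate with $W(\nu_{\theta'},\hat\alpha_{\theta'})\le\xi+3\beta$ for all $\theta'\in\Theta_J$. Give its spikes the value $0$ on $R\setminus J$.
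\item\label{l:extend} Extend each spike $z$ to $i\notin R$ by $z_i=\clip\bigl(\operatorname{median}_\ell\sum_{a\in A_\ell}c^\ell_{ia}z_a\bigr)$. Output the resulting model $\hat\mu$.
\end{enumerate}
\end{algo}

We shall see that every line can be completed when the estimates are within tolerance. If a line cannot be completed, the output is arbitrary. Time is counted in arithmetic operations, and line~\ref{l:mom} reads only the coordinates in $R$.

\begin{theorem}\label{thm:alg}
Let $\mu$ be any model and $\eps\in(0,1)$. Each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} uses $(k^{O(1)}/\eps)^{4k-2}+k^{O(1)}\eps^{-4}\log n$ samples, runs in time $(k/\eps)^{O(k)}+(k/\eps)^{O(1)}n^2\log n$, and outputs a $k$-spike measure $\hat\mu$ with
\[
W(\hat\mu^{-B},\mu^{-B})\le\eps\qquad\text{for some $B$ with }|B|\le4k-3.
\]
\item[(b)] From $(k^{O(1)}/\eps)^{4k-2}\log n$ samples, in time $(nk/\eps)^{O(k)}$, one can compute $k$-spike measures $\hat\alpha_1,\ldots,\hat\alpha_n$ on $[0,1]$ with $W(\hat\alpha_i,\mu^{\{i\}})\le\eps$ for all but $2k-2$ values of $i$.
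\end{enumerate}
\end{theorem}

The exceptional set is not part of the output, since the data do not determine it. For every $i$, the uniform distribution on $\{0,1\}^n$ has a model in which the class is the value of $X_i$.

\subsection{Annotated steps of the algorithm}
\begin{itemize}
\item Line~\ref{l:core} finds a core $R$ of at most $16k^2$ observables. Apart from $k$ exceptions, every row outside $R$ is close to a known combination of the rows in $A_\ell$, for most $\ell$ (Lemma~\ref{lem:core}).
\item Line~\ref{l:chain} recovers the mixed moments on $R\setminus S$, except those that involve an unknown set $T$ of at most $k-1$ observables (Lemma~\ref{lem:chain}). This is where the closure bound is used.
\item Lines~\ref{l:line}--\ref{l:select} guess $T$ and assemble a measure on the core from its projections (Lemma~\ref{lem:assemble}). Reconstruction from projections follows~\cite{RSS,DWYZ,FL}.
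\item Line~\ref{l:extend} fills in the remaining rows. The median discards the sets $A_\ell$ that contain an exceptional observable.
\end{itemize}

\section{The closure bound}\label{sec:closure}

\subsection{Expressing monomials multilinearly}
Fix $p\ge2$; we shall use $p=k$ and $p=2k$. Products of vectors in $\R^p$ are entrywise (Hadamard) products, with identity $\one$. Suppose that each observable $i\in[n]$ has a finite set $F_i\subseteq\R^p$ of \emph{features}. A \emph{monomial} is a product of features, with repetitions allowed and with each factor labeled by its observable. Its degree is the number of factors.

\begin{definition}
Let $B\subseteq[n]$. A monomial is \emph{$B$-linear} if it has at most one factor from each observable in $B$. It is \emph{multilinear} if it is $[n]$-linear. Let $V_B$ be the span of the $B$-linear monomials.

For $v\in\R^p$, let $\|v\|_B$ be the infimum of the absolute sum of the coefficients, over all ways of writing $v$ as a linear combination of $B$-linear monomials. Define $H_B(v)$ in the same way, allowing only multilinear monomials all of whose factors come from $B$. An infimum over the empty set is $\infty$.
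\end{definition}

When $F_i$ consists of the $i$th row of a matrix, the monomials allowed in $H_B$ are the rows of the \emph{Hadamard extension} of its submatrix on $B$~\cite{CM,GS}.

\begin{theorem}\label{thm:closure}
Suppose that all features have entries of absolute value at most $1/(2p)$. There are sets $B\subseteq S\subseteq[n]$ with $|B|\le p-2$ and $|S|\le p-1$ such that
\[
H_S(v)\le(4p+1)^{p-1}\|v\|_B\qquad\text{for all }v\in V_B.
\]
In particular, every monomial with no factor from $B$ is a combination of multilinear monomials on $S$, with coefficients of absolute sum at most $(4p+1)^{p-1}$.
\end{theorem}

We first reduce the degree. The vanishing product below is of the kind used in~\cite{GJMRS} to bound singular values.

\begin{lemma}\label{lem:degree}
Under the hypothesis of Theorem~\ref{thm:closure}, $\|\cdot\|_B$ is a norm on $V_B$ for every $B$. Its unit ball is the convex hull of the vectors $\pm g$, where $g$ is a $B$-linear monomial of degree at most $p-1$.
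\end{lemma}

\begin{proof}
For any features $y_1,\ldots,y_p$ we have $\prod_{a=1}^p\bigl(y_a-y_a(a)\one\bigr)=0$, since the $a$th factor vanishes in coordinate $a$. Expanding writes $y_1\cdots y_p$ as a combination of its proper subproducts, with coefficients of absolute sum at most $(1+\frac1{2p})^p-1<1$. Subproducts of a $B$-linear monomial are $B$-linear. So we can repeatedly eliminate monomials of degree at least $p$ without increasing the coefficient sum. Only finitely many monomials remain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
The definitions give, for $B\subseteq B'$,
\begin{equation}\label{eq:mono}
\|v\|_\infty\le\|v\|_B\le\|v\|_{B'}\le H_{B'}(v)\le H_B(v),
\end{equation}
and, for $y\in F_i$ with $i\notin B$,
\begin{equation}\label{eq:mult}
\|yv\|_B\le\|v\|_B,\qquad H_{B\cup\{i\}}(yv)\le H_B(v).
\end{equation}
Put $\Gamma=4p+1$ and $\eta=1/(2p)$. We construct sets $B_0=B_1=\emptyset\subseteq B_2\subseteq\cdots$ with $|B_d|\le d-1$ for $d\geq1$, and subspaces $Z_d\subseteq V_{B_d}$ of dimension $d$, such that
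\begin{equation}\label{eq:inv}
H_{B_d}(u)\le\Gamma^{d-1}\|u\|_{B_{d-1}}\le\Gamma^{d-1}\|u\|_{B_d}\qquad(u\in Z_d).
\end{equation}
The second inequality always holds, by~\eqref{eq:mono}. We start with $Z_1=\R\one$, and stop when $Z_d=V_{B_d}$.

Suppose $Z_d\ne V_{B_d}$. Write $B=B_d$ and $Z=Z_d$, and define the seminorm $q(v)=\min_{u\in Z}\|v-u\|_B$ on $V_B$. We claim that there are $w\in V_B$ and $B'\supseteq B$ with $|B'|\le|B|+1$ such that
\begin{equation}\label{eq:new}
\|w\|_B\le1,\qquad q(w)>\eta,\qquad H_{B'}(w)\le\Gamma^{d-1}.
\end{equation}
If some multilinear monomial $g_0$ on $B$ has $q(g_0)>\eta$, take $w=g_0$ and $B'=B$. If $q(yu)>\eta$ for some $y\in F_i$ with $i\notin B$ and some $u\in Z$ with $\|u\|_B=1$, take $w=yu$ and $B'=B\cup\{i\}$, and use~\eqref{eq:mult} and~\eqref{eq:inv}.

Assume that neither case occurs. Take a vector of $V_B$ outside $Z$, subtract its nearest point in $Z$, and normalize. This gives $v$ with $\|v\|_B=q(v)=1$. By Lemma~\ref{lem:degree} and convexity, $q(g)\ge1$ for some $B$-linear monomial $g$ of degree at most $p-1$. Write $g=y_t\cdots y_1g_0$, where $g_0$ is a multilinear monomial on $B$, the $y_s$ come from observables outside $B$, and $t\le p-1$. Let $g_s=y_sg_{s-1}$. Decompose $g_{s-1}=u+e$ with $u\in Z$ and $\|e\|_B=q(g_{s-1})\le1$. Then $\|u\|_B\le2$, so
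\[
q(g_s)\le q(y_su)+\|y_se\|_B\le2\eta+q(g_{s-1}).
\]
Since $q(g_0)\le\eta$, we get $q(g)\le(2p-1)\eta<1$, a contradiction. This proves the claim.

Set $B_{d+1}=B'$ and $Z_{d+1}=Z+\R w$. Let $v=u+aw$ with $u\in Z$ and $a\in\R$. Then $\|v\|_B\ge q(v)\ge|a|\eta$. Hence $|a|\le2p\|v\|_B$ and $\|u\|_B\le(2p+1)\|v\|_B$, and therefore
\[
H_{B'}(v)\le H_B(u)+|a|H_{B'}(w)\le\Gamma^{d-1}(4p+1)\|v\|_B.
\]
This is~\eqref{eq:inv} for $d+1$. It also shows that $H_{B'}$ is finite on $Z_{d+1}$, so $Z_{d+1}\subseteq V_{B'}$.

The construction stops at some $d\le p$. If $d<p$, take $B=S=B_d$. If $d=p$, then $Z_p=\R^p$, and we take $B=B_{p-1}$ and $S=B_p$. In both cases~\eqref{eq:inv} gives the theorem.
\end{proof}

\begin{corollary}\label{cor:closure}
Suppose that all features lie in $[0,1]^r$. Let $\sigma\in\R^r$ satisfy $|\langle\sigma,g\rangle|\le\delta$ for all multilinear monomials $g$ of degree at most $r-1$. Then there is a set $B$ with $|B|\le r-2$ such that $|\langle\sigma,g\rangle|\le(9r^2)^{r-1}\delta$ for all $B$-linear monomials $g$ of degree at most $r-1$.
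\end{corollary}

\begin{proof}
Divide the features by $2r$, which preserves the hypothesis, and apply Theorem~\ref{thm:closure} with $p=r$. Undoing the scaling costs a factor of at most $(2r)^{r-1}$, and $2r(4r+1)\le9r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Let the models be $(\pi,\mm)$ and $(\pi',\mm')$. Give observable $i$ the single feature $(\mm_i,\mm'_i)\in[0,1]^r$, and let $\sigma=(\pi,-\pi')$. The numbers $\langle\sigma,g\rangle$ are then the differences of mixed moments. Corollary~\ref{cor:closure} and Lemma~\ref{lem:multi} give $W(\mu^{-B},\nu^{-B})\le90r^{6.5}\delta^{1/(r-1)}$.
\end{proof}

\subsection{From single observables to total variation}
Two components can be close on every observable and still far apart in total variation. We therefore apply the closure bound to blocks of observables. The blocks must be chosen so that a large block is never indispensable. The next lemma is the envy-cycle procedure of~\cite{LMMS}.

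\begin{lemma}\label{lem:envy}
Let $f_1,\ldots,f_m$ be monotone set functions on $[n]$. There are a partition of $[n]$ into possibly empty bundles $G_1,\ldots,G_m$, and a marked element $g_\ell$ in each nonempty $G_\ell$, such that $f_a(G_\ell\setminus\{g_\ell\})\le f_a(G_a)$ for all $a$ and all nonempty $G_\ell$.
\end{lemma}

\begin{proof}
Each agent $a\in[m]$ starts with an empty bundle. An agent \emph{envies} a bundle that it values more than its own under $f_a$. We hand out the elements one at a time. Before each, as long as there is a cycle of envy, let each agent on the cycle take the bundle it envies. This strictly increases the sum of the agents' values, so it terminates. Some bundle is then envied by nobody. Add the new element to it, and make that element its marked one. The required inequality holds for this bundle at this moment. It continues to hold, because no agent's value for its own bundle ever decreases.
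\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $P_{k+j}=Q_j$, $\sigma=(\pi,-\pi')$ and $\delta=\tv(P,Q)$. For a pair $e=\{a,b\}\subseteq[r]$, let $f_e(I)=\tv(P_a^I,P_b^I)$. This function is monotone, and it is subadditive because $P_a$ and $P_b$ are products. Apply Lemma~\ref{lem:envy} with $r-1$ agents for each $f_e$, so that $m=(r-1)\binom r2\le r^3/2$. Cut each nonempty bundle into two \emph{blocks}, the marked block $\{g_\ell\}$ and the unmarked block $G_\ell\setminus\{g_\ell\}$.

Treat each block $I$ as one observable. For each pair $e$, choose an event $A_{I,e}$, depending only on the coordinates in $I$, that attains $f_e(I)$. Give $I$ the features $(P_a(A_{I,e}))_{a\in[r]}$, one for each $e$. Distinct blocks are independent under every $P_a$. So each multilinear monomial $g$ has the form $(P_a(A))_{a\in[r]}$ for an event $A$, and $|\langle\sigma,g\rangle|=|P(A)-Q(A)|\le\delta$.

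Corollary~\ref{cor:closure} yields a set of at most $r-2$ blocks, which we call bad. Let $z_a$ be the vector of the $a$th entries of all features of the other blocks. Apply Lemma~\ref{lem:multi} to the measure with weights $\pi$ on $z_1,\ldots,z_k$ and the measure with weights $\pi'$ on $z_{k+1},\ldots,z_r$. It gives a coupling $\omega$ with
\begin{equation}\label{eq:blocks}
\sum_{j,l}\omega_{jl}\|z_j-z_{k+l}\|_\infty\le90r^{6.5}\delta^{1/(r-1)}.
\end{equation}

Let $B$ be the union of the bad marked blocks, so $|B|\le r-2$. Fix $e=\{a,b\}$ and put $\Delta=\|z_a-z_b\|_\infty$. Every block $I$ that is not bad has $f_e(I)\le\Delta$. One of the $r-1$ agents of $f_e$ holds a bundle with no bad block, and so values it at most $2\Delta$. By Lemma~\ref{lem:envy}, \emph{every} unmarked block $I$, bad or not, then has $f_e(I)\le2\Delta$. Subadditivity gives
\[
\tv(P_a^{-B},P_b^{-B})=f_e([n]\setminus B)\le3m\Delta\le\tfrac32r^3\|z_a-z_b\|_\infty.
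\]
Together with~\eqref{eq:blocks}, this proves~\eqref{eq:tv}.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}

In the lemmas of this section we assume that the estimates of lines~\ref{l:pairs} and~\ref{l:mom} are within their tolerances. The first lemma uses the closure bound twice: once to show that chains exist, and once to show that every chain gives the right answer.

\begin{lemma}\label{lem:chain}
An admissible set exists. For every admissible $S$ there is $T\subseteq R\setminus S$ with $|T|\le k-1$ such that $|\tilde M_w-M_w(\mu)|\le\delta'$ for every word $w$ of length at most $2k-1$ over $R\setminus(S\cup T)$, and every chain for $w$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:closure} with $p=k$ and $F_i=\{\rho\,\mm_i\}$, $i\in R$, to get a set $S$ with $|S|\le k-1$. Let $w=(i_1,\ldots,i_t)$ be a word over $R\setminus S$. For each $s$ there is a multilinear $u_s$ in the variables of $S$, with $\|u_s\|_1\le K$, that agrees with $x_{i_1}\cdots x_{i_s}$ at the $k$ points $\rho\,\mm_{*j}$. Then $u_s-x_{i_s}u_{s-1}$ vanishes at these points and has coefficient sum at most $2K$. So~\eqref{eq:Lerr} gives~\eqref{eq:chain}, and $S$ is admissible.

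Now let $S$ be any admissible set. Apply Theorem~\ref{thm:closure} to the observables in $R\setminus S$, and let $T$ be the larger of the two sets it provides. Let $w$ avoid $S\cup T$, and let $u_0,\ldots,u_t$ be a chain for $w$. We have
\[
u_t-x_{i_1}\cdots x_{i_t}=\sum_{s=1}^t(u_s-x_{i_s}u_{s-1})\,x_{i_{s+1}}\cdots x_{i_t}.
\]
At the points $\rho\,\mm_{*j}$, the monomial $x_{i_{s+1}}\cdots x_{i_t}$ agrees with a combination of the $x_E$, $E\subseteq T$, with coefficient sum at most $K$. Each such $E$ is tested in~\eqref{eq:chain}. By~\eqref{eq:Lerr}, it follows that $|L((u_s-x_{i_s}u_{s-1})x_E)|\le4K\delta$. Hence $|L(u_t)-\rho^tM_w(\mu)|\le4tK^2\delta$. One more use of~\eqref{eq:Lerr} gives
\[
|\tilde M_w-M_w(\mu)|\le\rho^{-t}(4t+1)K^2\delta\le2\bigl(2k(4k+1)\bigr)^{2k-1}\delta\le\delta'.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:assemble}
Suppose $|R|\le16k^2$. Then some candidate passes the test in line~\ref{l:select}. For every candidate $(J,\nu)$ that passes, there is $J'\subseteq J$ with $|R\setminus J'|\le3k-3$ and $W(\nu^{J'},\mu^{J'})\le4\beta/\lambda$.
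\end{lemma}

\begin{proof}
Let $T$ be as in Lemma~\ref{lem:chain}. By~\eqref{eq:projmom} and Lemma~\ref{lem:line}(b),
\begin{equation}\label{eq:goodproj}
W(\hat\alpha_\theta,\mu_\theta)\le\xi\qquad\text{for all }\theta\in\Theta^+_{R\setminus(S\cup T)},
\end{equation}
where directions are padded with zeros as needed.

Consider the candidate with $T'=T$ and with $\theta$ satisfying~\eqref{eq:slice} for the spikes of $\mu^J$. Let $z:(0,1)\to[0,1]^J$ be the step function with law $\mu^J$ that visits the spikes in increasing order of $\theta\cdot z$. By~\eqref{eq:slice}, each function $(\theta+\lambda e_i)\cdot z(t)$ is nondecreasing too. So $\theta\cdot z(t)$ and $(\theta+\lambda e_i)\cdot z(t)$ are the quantile functions of $\mu_\theta$ and $\mu_{\theta+\lambda e_i}$, and their difference is $\lambda z_i(t)$. On the line, $W$ is the $L_1$ distance between quantile functions. Thus~\eqref{eq:goodproj} gives
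\[
\int_0^1\|\hat z(t)-z(t)\|_\infty\,dt\le\sum_{i\in J}\frac{2\xi}\lambda\le\beta.
\]
For each spike of $\mu^J$, take as a center the value of $\hat z$ nearest to it. Then $\hat z(t)$ is within $2\|\hat z(t)-z(t)\|_\infty$ of a center. The optimal centers therefore have mean distance at most $2\beta$, and $W(\nu,\mu^J)\le3\beta$. Projections do not increase $W$, so by~\eqref{eq:goodproj} this candidate passes.

Conversely, let $(J,\nu)$ pass, and put $J'=J\setminus T=R\setminus(S\cup T\cup T')$. By~\eqref{eq:goodproj}, we have $W(\nu_\theta,\mu_\theta)\le2\xi+3\beta\le4\beta$ for all $\theta\in\Theta_{J'}$. Apply Lemma~\ref{lem:slice}.
\end{proof}

We turn to the choice of the core. Let $\langle u,v\rangle_\pi=\sum_j\pi_ju_jv_j$. The matrix $G_{ij}=\langle\mm_i,\mm_j\rangle_\pi$ has rank at most $k$, and $\tilde G$ approximates it off the diagonal. We use the maximal volume method for low-rank approximation~\cite{GT}, restricted to submatrices that avoid the diagonal. Put $\tau=3(k+1)^2\gamma$, which is less than $1$.

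\begin{lemma}\label{lem:cross}
Given $I\subseteq[n]$, one can find in time $n^2\poly(k,\log(1/\gamma))$ disjoint sets $A\subseteq I$ and $D\subseteq[n]$ with $|A|=|D|\le k$, and coefficients $c_{ia}\in[-2,2]$, such that
\[
\Bigl|\tilde G_{ij}-\sum_{a\in A}c_{ia}\tilde G_{aj}\Bigr|\le2\tau
\qquad\text{for all }i\in I\setminus(A\cup D),\ j\notin A\cup\{i\}.
\]
\end{lemma}

\begin{proof}
For disjoint $A\subseteq I$ and $D\subseteq[n]$ of equal size, let $\Phi(A,D)=|\det\tilde G_{A,D}|/\tau^{|A|}$. Start from $A=D=\emptyset$, where $\Phi=1$. There are three kinds of move: delete an element from each set, add an element to each set, or replace one element of $A$. Keep making moves that more than double $\Phi$, choosing a deletion whenever one qualifies.

If $|A|=k+1$, then $\tilde G_{A,D}$ is within $(k+1)\gamma$ in operator norm of the singular matrix $G_{A,D}$. Its inverse therefore has an entry of absolute value at least $1/((k+1)^2\gamma)=3/\tau$. Deleting the corresponding row and column at least triples $\Phi$. So $|A|\le k+1$ throughout, and $|A|\le k$ at the end. Since $\Phi\le(k+1)!\,\tau^{-k-1}$, there are $O(k\log(k/\gamma))$ moves, each found in time $n^2\poly(k)$.

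At the end, let $(c_{ia})_{a\in A}=\tilde G_{i,D}\tilde G_{A,D}^{-1}$. By Cramer's rule, replacing $a$ by $i$ multiplies $\Phi$ by $|c_{ia}|$, so $|c_{ia}|\le2$. The residual in the statement is zero for $j\in D$. For the other $j$ it is a Schur complement, and adding $i$ to $A$ and $j$ to $D$ multiplies $\Phi$ by its absolute value divided by $\tau$. So its absolute value is at most $2\tau$.
\end{proof}

In particular, line~\ref{l:core} produces disjoint sets $A_1,\ldots,A_{8k}$, and $|R|\le16k^2$.

\begin{lemma}\label{lem:core}
Let $Y$, with $|Y|\le k$, index a spanner of the rows of $\mm$. If $i\notin R\cup Y$ and $A_\ell\cap Y=\emptyset$, then the vector $e^{i\ell}=\mm_i-\sum_{a\in A_\ell}c^\ell_{ia}\mm_a$ satisfies $\pi_j|e^{i\ell}_j|\le8k^2\sqrt\gamma$ for all $j\in[k]$.
\end{lemma}

\begin{proof}
Write $e=e^{i\ell}$. Every $y\in Y$ lies outside $A_\ell\cup\{i\}$. So Lemma~\ref{lem:cross} gives $|\langle e,\mm_y\rangle_\pi|\le2\tau+(2k+1)\gamma\le3\tau$. Also, $e$ is a combination of the rows in $Y$ with coefficients of absolute sum at most $k(2k+1)$. Hence
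\[
(\pi_je_j)^2\le\langle e,e\rangle_\pi\le3\tau k(2k+1)\le64k^4\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) By Hoeffding's inequality and a union bound, all estimates are within tolerance with probability $0.9$ if line~\ref{l:pairs} uses $O(\gamma^{-2}\log n)$ samples and line~\ref{l:mom} uses $O(\delta^{-2}k\log k)$. This is the stated sample size. Lines~\ref{l:pairs},~\ref{l:core} and~\ref{l:extend} take time $(k/\eps)^{O(1)}n^2\log n$. Since $|R|\le16k^2$, the other lines enumerate $k^{O(k)}$ sets, words, directions and choices of centers. Each is handled in time $k^{O(k)}\poly(1/\delta)=(k/\eps)^{O(k)}$.

Let $\nu$ be the selected candidate and $J'$ the set from Lemma~\ref{lem:assemble}. For small enough $c$,
\[
W(\nu^{J'},\mu^{J'})\le4\beta/\lambda=O(k^{12.5})\,\delta^{1/(2k-1)}\le\eps/(4k).
\]
Let $B=(R\setminus J')\cup Y$, so $|B|\le4k-3$. Call $\ell$ good if $A_\ell\cap B=\emptyset$. The $8k$ sets $A_\ell$ are disjoint, so more than half of the indices are good. Let $\Delta_j$ be the maximum of $|e_j^{i\ell}|$ over good $\ell$ and $i\notin R\cup Y$. By Lemma~\ref{lem:core}, $\sum_j\pi_j\Delta_j\le8k^3\sqrt\gamma=\eps/2$.

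Take a spike $z$ of $\nu$ and a class $j$. For $i\notin R\cup Y$ and good $\ell$,
\[
\Bigl|\sum_{a\in A_\ell}c^\ell_{ia}z_a-\mm_{ij}\Bigr|\le2k\max_{a\in J'}|z_a-\mm_{aj}|+\Delta_j.
\]
The right side therefore bounds $|z_i-\mm_{ij}|$ for the clipped median $z_i$. It also bounds $|z_i-\mm_{ij}|$ for $i\in J'$, and so for every $i\notin B$. Averaging over an optimal coupling of $\nu^{J'}$ and $\mu^{J'}$ gives $W(\hat\mu^{-B},\mu^{-B})\le2k\cdot\eps/(4k)+\eps/2=\eps$.

(b) Run lines~\ref{l:mom} and~\ref{l:chain} with $R=[n]$. This takes $O(k\delta^{-2}\log n)$ samples and time $(nk/\eps)^{O(k)}$. For $i\notin S$, obtain $\hat\alpha_i$ by applying Lemma~\ref{lem:line}(b) to the estimates $\tilde M_{(i,\ldots,i)}$. If $i\in S$ or the procedure fails, choose $\hat\alpha_i$ arbitrarily. By Lemma~\ref{lem:chain}, $W(\hat\alpha_i,\mu^{\{i\}})\le\xi\le\eps$ for every $i\notin S\cup T$, and $|S\cup T|\le2k-2$.
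\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove the lower bounds for binary observables and for the weakest of our goals. Call an estimator \emph{$(b,\eps)$-accurate} if it outputs measures $\hat\alpha_1,\ldots,\hat\alpha_n$ such that, for every model $\mu$, with probability at least $2/3$ we have $W(\hat\alpha_i,\mu^{\{i\}})\le\eps$ for all but $b$ values of $i$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $n\ge2k-2$ and $\eps<1/(144k^5)$, then no estimator is $(2k-3,\eps)$-accurate, whatever its sample size.
\item[(b)] Let $n_0=2b+1$, $n\ge8n_0$ and $\eps\le1/(50k^4\sqrt{n_0})$. The sample size of every $(b,\eps)$-accurate estimator is
\[
\Omega\Bigl(\bigl(50k^4\sqrt{n_0}\,\eps\bigr)^{-(4k-2)}+\frac{\log(n/n_0)}{n_0^2\,\eps^4}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (a) and the first term of (b) use moment matching, as in~\cite{RSS,HK,WY}. We need a whole family of matching measures, because an estimator can divide the observables among several competing models.

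\begin{lemma}\label{lem:family}
There are $k$-spike measures $\alpha_t$, $0\le t\le1/8$, on $[1/4,3/4]$, all with mean $1/2$ and with the same moments up to order $2k-2$, such that $W(\alpha_t,\alpha_{t'})\ge|t-t'|/(3k^4)$.
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of the path on $[k]$, and let $J_t=\frac12I+\frac18A+te_ke_k^{\mathsf T}$. Define $\alpha_t$ by $\int f\,d\alpha_t=e_1^{\mathsf T}f(J_t)e_1$. It has mean $1/2$, and is supported in $[1/4,3/4]$ by Gershgorin's theorem. Its $s$th moment is a weighted count of closed walks of length $s$ from vertex $1$. Such a walk can use the loop at $k$ only if $s\ge2k-1$, so the lower moments do not depend on $t$.

Let $u(x)=U_{k-1}(4x-2)$, where $U_{k-1}$ is the Chebyshev polynomial of the second kind. The three-term recurrence gives $u(J_t)e_1=e_k$. So $f(x)=(x-\frac12)u(x)^2$ has $\int f\,d\alpha_t=t$. On $[1/4,3/4]$ we have $|u|\le k$, and $|u'|\le4k^3$ by Markov's inequality. Hence $|f'|\le3k^4$ there, which gives the bound on $W$.
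\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the models below, bits that are not mentioned have mean $1/2$ in every class.

(a) In model $t$, draw $x\sim\alpha_t$ and give the first $2k-2$ bits mean $x$. All these models generate the same distribution. Take $3k$ values of $t$ spaced $1/(24k)$ apart. Their measures $\alpha_t$ are pairwise more than $2\eps$ apart, so each $\hat\alpha_i$ with $i\le2k-2$ is correct for at most one of them. To succeed on a model, the output must be correct on at least one of these bits. So any output succeeds on at most $2k-2$ of the $3k$ models, and on some model the success probability is below $2/3$.

(b) Let $N$ be the sample size and $h=50k^4\eps$, so that $n_0h^2\le1$. For $t\in\{0,1/8\}$, draw $x\sim\alpha_t$ and give the first $n_0$ bits mean $(1+y)/2$, where $y=h(2x-1)$. On each of these bits the two models are at distance at least $h/(24k^4)>2\eps$. As $n_0>2b$, no output succeeds on both.

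Write the bits as signs $\chi_i$. The density of either model with respect to the uniform distribution is $\E_y\prod_{i\le n_0}(1+y\chi_i)$. Here $\E y=0$ and $|y|\le h/2$. By Jensen's inequality and the bound $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the density is at least $e^{-n_0h^2/4}\ge e^{-1/4}$. Its Fourier coefficient on a set of $s$ of these bits is $\E y^s$, and the two models agree on this for $s\le2k-2$. By Parseval's identity, their $\chi^2$-divergence is at most
\begin{equation}\label{eq:chi}
e^{1/4}\sum_{s\ge2k-1}\binom{n_0}s\,4\,(h/2)^{2s}\le(n_0h^2)^{2k-1}.
\end{equation}
This also bounds the KL divergence, so Pinsker's inequality gives $N=\Omega((n_0h^2)^{-(2k-1)})$.

For the second term, take $m=\lfloor n/n_0\rfloor\ge8$ disjoint sets of $n_0$ bits. Model $\ell$ has two equally likely classes, in which the bits of the $\ell$th set have means $\frac12+3\eps$ and $\frac12-3\eps$ respectively. Again no output succeeds on two models. The $\chi^2$-divergence of each model from the uniform distribution is
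\[
\sum_{s\ge2\text{ even}}\binom{n_0}s(6\eps)^{2s}\le\cosh(36n_0\eps^2)-1\le(36n_0\eps^2)^2.
\]
Fano's inequality gives $N(36n_0\eps^2)^2\ge\frac23\log m-\log2\ge\frac13\log m$.
\end{proof}

The same examples show that Theorems~\ref{thm:tv} and~\ref{thm:mom} are sharp. Two models from part (a) have $\delta=0$ and still differ after any $2k-3$ observables are deleted. For fixed $k$ and $b$, the two models in~\eqref{eq:chi} have $\delta=O(h^{2k-1})$ as $h\to0$, and remain at distance $\Omega(h)$ after any $b$ observables are deleted.

Finally, allow $4k-3$ exceptions and let $n\ge64k$. By Theorems~\ref{thm:alg}(a) and~\ref{thm:lower}(b), the least error achievable from $N$ samples is, up to a factor $k^{O(1)}$,
\[
\min\Bigl\{1,\ N^{-1/(4k-2)}+\Bigl(\frac{\log n}N\Bigr)^{1/4}\Bigr\}.
\]

\section{Discussion}\label{sec:disc}

Three gaps remain. First, Algorithm~\ref{alg} may lose $4k-3$ observables, and we reach the optimal $2k-2$ only with more time and samples. Second, the total variation guarantee of Corollary~\ref{cor:samples}(b) is not computationally efficient. We do not know whether it can be achieved, with $O(k)$ exceptions, in time $(k/\eps)^{O(k)}\poly(n)$. Third, we have not tried to optimize the polynomial factors in $k$.

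Theorem~\ref{thm:closure} uses very little about the model: only that features from different observables multiply entrywise. It may therefore also apply to mixtures of Bayesian networks, where the algorithm of~\cite{GMRS23} inherits a separation assumption from its $k$-MixProd subroutine.

\end{document}
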